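# A Short Convergence Proof for the Proximal Gradient Algorithm with a Mismatched Adjoint

Claude

*Autonomous unpublished manuscript*

***Abstract*—Savanier, Chouzenoux, Pesquet, Riddell and Trousset showed that, in $\mathbb R^N$, the relaxed proximal gradient algorithm for penalized least squares tolerates an inexact adjoint. With suitable step size and relaxation parameters, it converges whenever the surrogate gradient is cocoercive and a fixed point exists. We give a short, self-contained proof of this theorem that covers its whole parameter range. The proof uses one known descent inequality and then minimizes the residual over the closure of the set of iterates. It needs no averaged operators, no comparison of consecutive residuals, and no subsequences. We also give brief proofs of the accompanying cocoercivity constants and properties of the fixed point set. Two auxiliary statements of the original paper, an existence criterion and an error constant, are false as printed. We give counterexamples and prove corrected versions.**

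***Index Terms*—Adjoint mismatch, forward-backward splitting, cocoercivity, Fejér monotonicity, inverse problems.**

## I. Introduction

In a linear inverse problem, a signal $\overline x\in\mathbb R^N$ must be estimated from data

$$y=H\overline x+b, \tag{1}$$

where $H\in\mathbb R^{M\times N}$ models the acquisition and $b$ is noise. A common estimate minimizes a penalized least-squares cost and is computed with the proximal gradient algorithm (PGA). Each iteration applies $H$ and $H^\top$. In tomography, projection and backprojection are often discretized separately, so that another matrix $K\in\mathbb R^{N\times M}$ takes the place of $H^\top$. The forward step then need not be a gradient step, and the cost need not decrease.

Linear iterations with such a mismatch were studied in [1]–[3]. Savanier et al. [4] treated PGA with a general convex penalty, and extended their analysis to Hilbert spaces in [5]. Later work covers primal-dual methods [6] and more general inclusions [7], [8].

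The convergence theorem [4, Proposition III.5] is obtained by invoking the general theory of forward-backward splitting. The textbook proof [9, Theorem 26.14] shows that both half-steps are averaged, uses the sharp averagedness constant of a composition [10], and applies the Krasnosel'skiĭ–Mann theorem. Giselsson [11] gave a proof by separating hyperplanes. It keeps the relaxation parameters asymptotically away from the ends of their interval, which [4] does not require.

The simplest earlier proof known to us without that restriction is due to Aragón-Artacho and Torregrosa-Belén [12, Theorem 3.3 and Corollary 3.4]. They derive a descent inequality, and then a second estimate showing that the residual norms are nonincreasing. They identify the cluster points through the graph of a maximally monotone operator, and conclude with a theorem on Fejér monotone sequences.

In this paper, we prove the theorem of [4] from the first of these steps alone. The descent inequality makes the closure of the set of iterates compact. A point of smallest residual in this closure must be a fixed point, and must be the limit. The argument uses finite dimension, which is the setting of [4]; we do not reprove the Hilbert space results of [5], [9], [11], [12]. The inequality is that of [11], [12], and the compactness step is a form of the classical Fejér principle [9, Chapter 5], [13]. Our contribution is the shorter proof assembled from them.

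Section II fixes the notation. Section III contains the results, numbered as in [4]. The main proof is in Section III-D and can be read directly after Section III-A. Section IV gives the two counterexamples and compares the proofs. Section V concludes.

## II. Optimization background

### A. Notation and definitions

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean scalar product and norm, and $|||\cdot|||$ for the spectral norm. A function is coercive if it tends to $+\infty$ as $\|x\|\to+\infty$. For $\eta>0$, a matrix $L$ is $\eta$-cocoercive if

$$\langle Lx,x\rangle\geqslant\eta\|Lx\|^2\qquad\text{for all }x\in\mathbb R^N. \tag{2}$$

Throughout, $g\colon\mathbb R^N\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous. By definition, $w\in\partial g(p)$ means that $g(v)\geqslant g(p)+\langle w,v-p\rangle$ for all $v\in\operatorname{dom}g$. Adding two such inequalities shows that $\partial g$ is monotone:

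$$w\in\partial g(p),\quad w'\in\partial g(p')\quad\Longrightarrow\quad\langle w-w',p-p'\rangle\geqslant0. \tag{3}$$

We let $\nu\geqslant0$ be any number such that $g-\frac\nu2\|\cdot\|^2$ is convex; $\nu=0$ is always allowed. The lower bound in (3) then improves to $\nu\|p-p'\|^2$.

For $\gamma>0$, the point $\operatorname{prox}_{\gamma g}(x)$ is the unique minimizer of $\gamma g+\frac12\|\cdot-x\|^2$. Its optimality condition is

$$p=\operatorname{prox}_{\gamma g}(x)\quad\Longleftrightarrow\quad x-p\in\gamma\,\partial g(p). \tag{4}$$

By (3) and (4), the images $p,p'$ of $x,x'$ satisfy $\|p-p'\|^2\leqslant\langle x-x',p-p'\rangle$. Hence $\operatorname{prox}_{\gamma g}$ is 1-Lipschitz.

### B. The penalized least-squares problem

Given $\kappa\geqslant0$, the problem is to

$$\operatorname*{minimize}_{x\in\mathbb R^N}\quad\frac12\|y-Hx\|^2+g(x)+\frac\kappa2\|x\|^2. \tag{5}$$

Its solutions $\widehat x$ are characterized by

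$$H^\top(y-H\widehat x)-\kappa\widehat x\in\partial g(\widehat x). \tag{6}$$

One iteration of PGA takes a gradient step on the two quadratic terms, applies $\operatorname{prox}_{\gamma g}$, and relaxes the result.

## III. Adjoint mismatch

### A. Mismatched algorithm

Put $L=KH+\kappa\,\mathrm{Id}$ and $c=Ky$. With $K$ in place of $H^\top$, PGA starts from any $x_0\in\mathbb R^N$ and iterates

$$x_{n+1}=x_n+\theta_n(T_\gamma x_n-x_n),\qquad T_\gamma x=\operatorname{prox}_{\gamma g}\big(x-\gamma(Lx-c)\big). \tag{7}$$

The map $T_\gamma$ is continuous. By (4), its residual is characterized by

$$r=x-T_\gamma x\quad\Longleftrightarrow\quad r+\gamma(c-Lx)\in\gamma\,\partial g(x-r). \tag{8}$$

Taking $r=0$ shows that, for every $\gamma>0$,

$$\operatorname{Fix}T_\gamma=\mathcal F:=\{x\in\mathbb R^N\mid c-Lx\in\partial g(x)\}. \tag{9}$$

### B. Cocoercivity of the surrogate gradient

Let $S=(L+L^\top)/2$, $A=(L-L^\top)/2$ and $\beta=|||A|||$. Denote by $\lambda_{\min}$, $\lambda_{\max}$ and $\lambda^+_{\min}$ the smallest, largest and smallest positive eigenvalues of $S$. The zero matrix satisfies (2) for every $\eta$. For any other matrix, all the constants in [4] come from one factorization.

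**Proposition III.1** *Assume that $L\neq0$, $\lambda_{\min}\geqslant0$ and $\dim\operatorname{Ker}S=\dim\operatorname{Ker}L$. (The last condition is automatic if $\beta=0$ or $\lambda_{\min}>0$.) Let $Q=S^{1/2}$ and let $Q^\dagger$ be its pseudoinverse. Then $L$ is $\eta$-cocoercive for $0<\eta\leqslant\overline\eta:=|||LQ^\dagger|||^{-2}$. Moreover:*

*(i) $\overline\eta\geqslant\Big(\sqrt{\lambda_{\max}}+\beta/\sqrt{\lambda_{\min}^+}\Big)^{-2}$. This bound equals $1/\lambda_{\max}$ if $\beta=0$.*

*(ii) If $\lambda_{\min}>0$, then*

$$\overline\eta=\frac{2}{|||\big(\mathrm{Id}+(L-L^\top)(L+L^\top)^{-1}\big)(L+L^\top)^{1/2}|||^2}.$$

*Proof.* Since $\langle Lx,x\rangle=\|Qx\|^2$, we have $\operatorname{Ker}L\subset\operatorname{Ker}Q=\operatorname{Ker}S$. The dimensions agree, so these kernels are equal. As $Q^\dagger Q$ is the projector onto their orthogonal complement, $L=(LQ^\dagger)Q$. Therefore

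$$\|Lx\|^2\leqslant|||LQ^\dagger|||^2\,\langle Lx,x\rangle.$$

Now $LQ^\dagger=Q+AQ^\dagger$, and the triangle inequality gives (i). The matrix in (ii) is $\sqrt2\,(\mathrm{Id}+AS^{-1})Q=\sqrt2\,LQ^{-1}$. ∎

**Remark III.2** As observed in [4], one can always make $\lambda_{\min}$ positive by increasing $\kappa$. In that case Propositions III.1 and III.3(iv) supply the cocoercivity and the fixed point that the convergence theorem assumes.

### C. Fixed points

The next result corresponds to [4, Proposition III.3]. Part (iii) does not need cocoercivity. Condition (a), however, contains a linear term that is absent from [4], and Section IV-A shows that it cannot be omitted. This term vanishes if $L$ is invertible or if $K=H^\top$.

**Proposition III.3** *(i) $\operatorname{Fix}T_\gamma=\mathcal F$ for every $\gamma>0$.*

*If $\lambda_{\min}\geqslant0$, the following also hold.*

*(ii) $\mathcal F$ is closed and convex.*

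*(iii) $\mathcal F$ is nonempty in each of these cases:*

- *(a) $\operatorname{dom}\partial g=\mathbb R^N$ and $x\mapsto\frac12\langle x,Lx\rangle+g(x)-\langle c_0,x\rangle$ is coercive, where $c_0$ is the orthogonal projection of $Ky$ onto $\operatorname{Ker}L$;*
- *(b) $\operatorname{dom}g$ is bounded.*

*(iv) $\mathcal F$ is a singleton if $\lambda_{\min}>0$ or $g$ is strongly convex.*

*Proof.* Part (i) is (9). For $v\in\operatorname{dom}g$, define

$$\varphi_v(x)=g(x)+\langle Lx-c,x-v\rangle.$$

Since $\lambda_{\min}\geqslant0$, this function is proper, convex and lower semicontinuous. By the definition of $\partial g$,

$$\mathcal F=\bigcap_{v\in\operatorname{dom}g}\{x\mid\varphi_v(x)\leqslant g(v)\}, \tag{10}$$

which proves (ii).

We claim that $\mathcal F\neq\varnothing$ whenever $\varphi_u$ is coercive for some $u\in\operatorname{dom}g$. We use the classical regularization of variational inequalities [14]. For $\varepsilon\in\,]0,1]$, set $L_\varepsilon=L+\varepsilon\,\mathrm{Id}$ and $\tau=\varepsilon/|||L_\varepsilon|||^2$. Expanding the square gives

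$$\|x-\tau L_\varepsilon x\|^2\leqslant(1-\tau\varepsilon)\|x\|^2.$$

Thus $x\mapsto\operatorname{prox}_{\tau g}(x-\tau(L_\varepsilon x-c))$ is a strict contraction and has a fixed point $z_\varepsilon$. By (4), $c-L_\varepsilon z_\varepsilon\in\partial g(z_\varepsilon)$. Hence, for every $v\in\operatorname{dom}g$,

$$\varphi_v(z_\varepsilon)\leqslant g(v)+\varepsilon\langle z_\varepsilon,v-z_\varepsilon\rangle\leqslant g(v)+\frac\varepsilon4\|v\|^2.$$

The choice $v=u$ shows that $(z_\varepsilon)$ is bounded. By lower semicontinuity, any cluster point as $\varepsilon\to0$ belongs to the set (10). This proves the claim.

In case (b), every $\varphi_u$ equals $+\infty$ outside a bounded set, and so is coercive.

In case (a), $c_0-c$ lies in $(\operatorname{Ker}L)^\perp$, the range of $L^\top$. Choose $u\in\mathbb R^N=\operatorname{dom}g$ with $L^\top u=c_0-c$. Then

$$\varphi_u(x)=\langle x,Lx\rangle+g(x)-\langle c_0,x\rangle+\langle c,u\rangle,$$

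which is coercive because $\langle x,Lx\rangle\geqslant\frac12\langle x,Lx\rangle$.

In case (iv), we may take $\lambda_{\min}+\nu>0$. Every $\varphi_u$ is strongly convex, hence coercive, so $\mathcal F\ne\varnothing$. If $z,z'\in\mathcal F$, the strong form of (3) gives

$$\nu\|z-z'\|^2\leqslant-\langle L(z-z'),z-z'\rangle\leqslant-\lambda_{\min}\|z-z'\|^2,$$

so $z=z'$. ∎

The same monotonicity argument bounds the effect of the mismatch. Related estimates appear in [5]–[7]. The constant below replaces the constant $(\kappa+2\lambda_{\min})^{-1}$ of [4, Proposition III.4], which Section IV-A shows to be incorrect.

**Proposition III.4** *Assume that $\lambda_{\min}+\nu>0$. If $\widetilde x\in\mathcal F$ and $\widehat x$ solves (5), then*

$$\|\widetilde x-\widehat x\|\leqslant\frac{|||H^\top-K|||\;\|H\widehat x-y\|}{\lambda_{\min}+\nu}. \tag{11}$$

*Proof.* Let $d=\widetilde x-\widehat x$. Subtracting the subgradient in (6) from $c-L\widetilde x\in\partial g(\widetilde x)$ leaves $(H^\top-K)(H\widehat x-y)-Ld$. The strong form of (3) therefore yields

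$$\langle(H^\top-K)(H\widehat x-y),d\rangle\geqslant\langle Ld,d\rangle+\nu\|d\|^2\geqslant(\lambda_{\min}+\nu)\|d\|^2.$$

The Cauchy–Schwarz inequality gives (11). ∎

### D. Convergence result

We now prove the main theorem. It is stated in [4] for $\gamma<2\eta$. The proof applies unchanged for $\gamma<4\eta$, a range already known for forward-backward splitting [11], [12].

**Theorem III.5** *Assume that $L$ is $\eta$-cocoercive and that $\mathcal F\neq\varnothing$. Let $\gamma\in\,]0,4\eta[$ and $\delta=2-\gamma/(2\eta)$. Let $\theta_n\in[0,\delta]$ satisfy $\sum_{n\in\mathbb N}\theta_n(\delta-\theta_n)=+\infty$. Then, for every $x_0\in\mathbb R^N$, the sequence (7) converges to a point of $\mathcal F$.*

*Proof.* Take any $z\in\mathcal F$. Put $e_n=x_n-z$ and $r_n=x_n-T_\gamma x_n$, so that $e_{n+1}=e_n-\theta_nr_n$. By (8) and (9),

$$r_n+\gamma(c-Lx_n)\in\gamma\,\partial g(x_n-r_n),\qquad\gamma(c-Lz)\in\gamma\,\partial g(z).$$

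Hence (3) gives $\langle r_n-\gamma Le_n,\,e_n-r_n\rangle\geqslant0$. Using (2) and completing the square,

$$\langle r_n,e_n\rangle-\|r_n\|^2\geqslant\gamma\big(\eta\|Le_n\|^2-\langle Le_n,r_n\rangle\big)\geqslant-\frac{\gamma}{4\eta}\|r_n\|^2.$$

That is, $2\langle r_n,e_n\rangle\geqslant\delta\|r_n\|^2$. Expanding $\|e_n-\theta_nr_n\|^2$, we obtain

$$\|x_{n+1}-z\|^2\leqslant\|x_n-z\|^2-\theta_n(\delta-\theta_n)\|r_n\|^2. \tag{12}$$

In particular, the closure $X$ of $\{x_n\mid n\in\mathbb N\}$ is compact. Let $\widetilde x$ minimize the continuous function $x\mapsto\|x-T_\gamma x\|$ over $X$. Summing (12) gives, for every $m$,

$$\|\widetilde x-T_\gamma\widetilde x\|^2\sum_{n=0}^m\theta_n(\delta-\theta_n)\leqslant\|x_0-z\|^2.$$

The series diverges, so $\widetilde x=T_\gamma\widetilde x$. We may therefore take $z=\widetilde x$ in (12), which shows that $\|x_n-\widetilde x\|$ is nonincreasing. Its infimum is $0$ because $\widetilde x\in X$. Thus $x_n\to\widetilde x\in\mathcal F$. ∎

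**Remark III.6** Because consecutive residuals are never compared, the proof also handles varying step sizes. Keep the assumptions on $L$ and $\mathcal F$. Use a step $\gamma_n\in[\gamma,4\eta[$ at iteration $n$, with $\gamma>0$ fixed. Set $\delta_n=2-\gamma_n/(2\eta)$, and assume that $\theta_n\in[0,\delta_n]$ and $\sum_n\theta_n(\delta_n-\theta_n)=+\infty$.

Inequality (12) then holds with $\delta_n$ in place of $\delta$, and with $s_n=x_n-T_{\gamma_n}x_n$ in place of $r_n=x_n-T_\gamma x_n$. It remains to use the standard fact that the residual norm is nondecreasing in the step size. Indeed, with $t=\gamma/\gamma_n\leqslant1$, (3) and (8) give $\langle r_n-ts_n,r_n-s_n\rangle\leqslant0$. By the Cauchy–Schwarz inequality,

$$(\|r_n\|-t\|s_n\|)(\|r_n\|-\|s_n\|)\leqslant0,$$

so $\|r_n\|\leqslant\|s_n\|$. Hence (12) holds with $\delta_n$ and $r_n$, and the rest of the proof gives convergence to a point of $\mathcal F$.

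## IV. Examples and discussion

### A. Two counterexamples

These examples concern two auxiliary statements as printed in [4]. They do not affect its convergence theorem, and we make no claim about the corresponding statements in [5].

*Existence.* Take $N=M=2$, $H=\operatorname{diag}(1,0)$, $K=\mathrm{Id}$, $\kappa=0$, $y=(0,2)^\top$ and $g=\|\cdot\|_1$. Then $L=\operatorname{diag}(1,0)$ is 1-cocoercive, $\operatorname{dom}\partial g=\mathbb R^2$, and $x\mapsto\frac12\langle x,Lx\rangle+g(x)$ is coercive. All the hypotheses of [4, Proposition III.3(iii)(a)] hold.

However, the second coordinate of $c-Lx$ is always $2$, while every subgradient of $g$ lies in $[-1,1]^2$. Hence $\mathcal F=\varnothing$.

*Error constant.* Take $N=M=1$, $H=1$, $K=2$, $\kappa=1$, $y=6$ and $g=0$. Then $\lambda_{\min}=3$, $\widehat x=3$ and $\widetilde x=4$. Thus

$$|\widetilde x-\widehat x|=1,\qquad|H-K|\,|H\widehat x-y|=3.$$

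The constant $(\kappa+2\lambda_{\min})^{-1}$ would give $1\leqslant3/7$. In contrast, (11) holds with equality, so it cannot be improved by a uniform factor.

### B. Comparison with earlier proofs

The table lists the steps in the proofs that allow the divergence condition of Theorem III.5. It includes the steps inside the fixed point theorem that [9] invokes.

| Step | [9] | [12] | Section III-D |
|---|---|---|---|
| Averagedness of the half-steps and their composition | yes | no | no |
| Descent inequality (12) and its summation | yes | yes | yes |
| Second estimate, giving $\Vert r_{n+1}\Vert\leqslant\Vert r_n\Vert$ | yes | yes | no |
| Proof that every cluster point is a fixed point | yes | yes | no |
| Final step | weak convergence theorem for Fejér sequences | same as [9] | minimum on a compact set |

Inequality (12) is the forward-backward case of [12, Eq. (15)], and the completion of the square also appears in the proof of [11, Theorem 1]. The saving comes afterwards.

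The earlier proofs show that $r_n\to0$ before they show that $(x_n)$ converges. Summing (12) only gives $\liminf\|r_n\|=0$, so they use a second estimate to close the gap. This step remains when those proofs are read in $\mathbb R^N$, although the identification of cluster points then reduces to continuity. In Section III-D, $r_n\to0$ is not needed, and follows from the conclusion.

## V. Conclusion

The convergence theorem for mismatched PGA in $\mathbb R^N$, which assumes cocoercivity and the existence of a fixed point, follows from one monotonicity inequality, one completed square and one minimization over a compact set. The proof covers every step size and relaxation sequence allowed in [4]. The supporting results also have short proofs, once the existence criterion and the error constant are corrected as in Propositions III.3 and III.4.
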